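# A SHARP SPECTRAL CONDITION FOR CROSS-FITTED EMPIRICAL LIKELIHOOD WITH SLOWLY CONVERGING NUISANCE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study empirical likelihood inference when nuisance functions are fitted by a black-box learner. The existing Wilks theorem for the cross-fitted likelihood ratio needs, in effect, a nuisance error of order $o_p(n^{-1/4})$. This restricts the trace of the second moment operator of the error. We evaluate the score at averages of $J$ independent fits and combine the values with jackknife weights. For smooth locally robust moments, the Wilks theorem then holds if the Hilbert–Schmidt norm of that operator is $o(n^{-1/2})$ and the error is $o_p(n^{-1/(2J+2)})$. Any polynomial rate is therefore admissible. With several nuisance functions, the condition involves the inner product of their error spectra. It is sharp for every pair of spectra: for the expected conditional covariance, an honest interval of oracle length can be built from the sample and the fits, by any method, if and only if the condition holds. We give applications to series and ridge learners.

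## 1. INTRODUCTION

Empirical likelihood (Owen, 1990) produces confidence regions without a variance estimate. It was extended to estimated nuisance functions by Hjort et al. (2009) and Bravo et al. (2020), and to machine learning first steps by Qiu (n.d.). The parameter $\theta_0$ satisfies

$$\mathbb E[g(Z,\theta_0,\eta_0)]=0, \tag{1}$$

where $g$ is a known $\mathbb R^d$-valued score and $\eta_0$ is infinite dimensional. Qiu proves a chi-square limit for the likelihood ratio when $g$ is locally robust and $\eta_0$ is cross-fitted as in Chernozhukov et al. (2018). The theorem assumes that the second order effect of the nuisance error is $o(n^{-1/2})$. In examples this means a rate of $o_p(n^{-1/4})$ or faster, and the paper closes by asking for a theory that permits slower rates.

We answer this question by considering the second moment operator $\mathbb E[\Delta\otimes\Delta]$ of the error $\Delta=\hat\eta-\eta_0$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. The mean squared error is their sum, so the usual rate condition reads $\sum_i\lambda_i=o(n^{-1/2})$. We replace it by

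$$\Big(\sum_i\lambda_i^2\Big)^{1/2}=o(n^{-1/2}). \tag{2}$$

The left side is the root mean square inner product of two independent errors. It can be small even when each error is large. An error with variance $1/n$ in each of $N$ directions meets the usual condition when $N=o(\sqrt n)$, and meets (2) when $N=o(n)$.

Our first contribution is a Wilks theorem under (2) and its analogue for several nuisance functions. The statistic uses $J$ independent fits per fold, and $J=1$ recovers Qiu's theorem. The score may be nonlinear in the nuisance, and only its expectation has to be smooth. The procedure needs no derivative of the score, no basis, and nothing from the learner except its output.

Our second contribution is a converse. For the expected conditional covariance, we prescribe arbitrary bounds on the two error spectra and give the analyst the sample and any fixed number of independent fits. If the spectral condition fails, no method has both correct coverage and oracle length. The condition is thus exact, including at the boundary between $o(n^{-1/2})$ and $O(n^{-1/2})$.

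Several methods already go below the $n^{-1/4}$ rate. Higher order influence functions (Robins et al., 2008; Liu et al., 2017) and the recent corrections of Chernozhukov and Shi (2026) and Escanciano and Terschuur (2026) remove the part of the error captured by a chosen or learned space of functions. Matsushita and Otsu (2021) modify jackknife empirical likelihood for small bandwidths and many regressors. Closest to us is double cross-fitting (Newey and Robins, 2018), which trains the two factors of a bilinear score on separate samples. McClean et al. (2024) analyze it for the expected conditional covariance through the biases and covariances of general learners. For bilinear scores, our statistic with $J=2$ uses a symmetrized double cross-fitted score.

Our weights are those of the generalized jackknife (Schucany et al., 1971), and the identity behind them is the classical polarization formula (Ramshaw, 1989). Jackknife weights, independent base estimators and degenerate expansions are used to estimate smooth functionals by Koltchinskii (2022), Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026). Their bounds are expressed through weak and strong variances, that is, the largest eigenvalue and the trace. The black-box lower bounds of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) treat a fit as a fixed function, which is the case of rank one here. Gu et al. (2026) improve on the product rate by also using the learner's hypothesis class. To our knowledge, neither the spectral condition for general scores nor its necessity has appeared before.

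Section 2 states the two main theorems, Section 3 gives applications, and Section 4 concludes. Lemmas and proofs are in the Appendix.

**Notations.** $\|\cdot\|$ is the Euclidean norm of a vector or matrix, and $\|\cdot\|_r$ is the $L_r(\mathbb P)$ norm of a function. For a positive compact operator $\Sigma$, $\lambda_i(\Sigma)$ is its $i$th largest eigenvalue, taken to be zero beyond its rank. The symbol $\preceq$ is the positive semidefinite order. Constants $C$ do not depend on $n$ and may change between occurrences. All maps are assumed measurable.

## 2. MAIN RESULTS

We observe iid $Z_1,\dots,Z_n$ satisfying (1). Their law, and hence $\theta_0$ and $\eta_0$, may depend on $n$. The nuisance $\eta=(\eta^1,\dots,\eta^q)$ ranges over a convex subset $\mathcal H$ of a product $\mathcal B=\mathcal B_1\times\cdots\times\mathcal B_q$ of normed spaces, with norm $\|\cdot\|_H$. Each $\mathcal B_u$ lies in a separable Hilbert space whose norm satisfies $\|\cdot\|_2\le\|\cdot\|_H$. Typically these are an $L_2$ norm and a sup norm. Put

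$$g_0=g(\cdot,\theta_0,\eta_0),\qquad G(\eta)=\mathbb E[g(Z,\theta_0,\eta)].$$

The integers $d,q,K,J$ are fixed. Split the sample into equal folds $I_1,\dots,I_K$. For each $k$, take $J$ disjoint groups of equal size outside $I_k$ and run the learner on each group. This gives fits $\hat\eta_{k1},\dots,\hat\eta_{kJ}\in\mathcal H$, which may depend on the hypothesized value of $\theta$. We use only that these fits are independent copies of a generic fit $\hat\eta$ and are independent of fold $k$. We therefore also allow $K=1$ with fits from an external source.

For nonempty $A\subset\{1,\dots,J\}$ define

$$\hat\eta_{kA}=\frac1{|A|}\sum_{a\in A}\hat\eta_{ka},\qquad c_A=\frac{(-1)^{J-|A|}|A|^J}{J!},\qquad \hat g_k(z,\theta)=\sum_{A\ne\emptyset}c_A\,g(z,\theta,\hat\eta_{kA}). \tag{3}$$

For example, $J=2$ gives twice the score at the average fit, minus the average of the scores at the two fits. The likelihood ratio is

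$$R_{n,J}(\theta)=\sup\Big\{\prod_{i=1}^n np_i:\ p_i\ge0,\ \sum_{i=1}^np_i=1,\ \sum_{k=1}^K\sum_{i\in I_k}p_i\,\hat g_k(Z_i,\theta)=0\Big\}, \tag{4}$$

with $\sup\emptyset=0$.

To describe the learner, write $\Delta=\hat\eta-\eta_0$. Let $\mathcal E$ be an event determined by the training of one fit, such that $\mathbb P(\mathcal E)\to1$ and $\|\Delta\|_H\le C$ on $\mathcal E$. Define

$$\Sigma_u=\mathbb E[\mathbb I\{\mathcal E\}\,\Delta^u\otimes\Delta^u],\qquad \kappa_{uv}^2=\sum_{i\ge1}\lambda_i(\Sigma_u)\,\lambda_i(\Sigma_v).$$

The operator $\Sigma_u$ is not centered, so it includes the bias of the learner. For $u=v$, $\kappa_{uu}$ is its Hilbert–Schmidt norm.

**Assumption A.**

(i) The variables $\|g_0(Z)\|^2$ are uniformly integrable in $n$, and the eigenvalues of $\Omega=\mathbb E[g_0(Z)g_0(Z)']$ lie in $[1/C,C]$.

(ii) There are nonrandom sets $\mathcal H_n\subset\mathcal H$ that contain every $\hat\eta_{kA}$ with probability tending to one, and $\sup_{\eta\in\mathcal H_n}\|g(\cdot,\theta_0,\eta)-g_0\|_2\to0$.

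(iii) There are symmetric $j$-linear maps $G_j:\mathcal B^j\to\mathbb R^d$, $1\le j\le J$, such that uniformly over $\eta_0+h\in\mathcal H_n$,

$$G_1[h]=o(n^{-1/2}),\qquad G(\eta_0+h)=\sum_{j=1}^J\frac{G_j[h,\dots,h]}{j!}+o(n^{-1/2}).$$

(iv) There is a set $\mathcal I$ of pairs $(u,v)$, possibly with $u=v$, with the following property. For $2\le j\le J$, each nonzero restriction of $G_j$ to a block $\mathcal B_{u_1}\times\cdots\times\mathcal B_{u_j}$ can have its arguments ordered so that $(u_1,u_2)\in\mathcal I$ and

$$\|G_j[h_1,\dots,h_j]\|\le C\|h_1\|_2\|h_2\|_2\prod_{a=3}^j\|h_a\|_H .$$

(v) $\kappa_{uv}=o(n^{-1/2})$ for every $(u,v)\in\mathcal I$.

**Theorem 1.** *Let $S_n=n^{-1/2}\sum_{i=1}^ng_0(Z_i)$. Under Assumption A,*

$$-2\log R_{n,J}(\theta_0)=S_n'\Omega^{-1}S_n+o_p(1)\xrightarrow{d}\chi^2_d .$$

*In particular, $\mathbb P\{-2\log R_{n,J}(\theta_0)\le\chi^2_{d,1-\alpha}\}\to1-\alpha$ for every $\alpha\in(0,1)$.*

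*Remark 1.* For $J=1$, (4) is Qiu's statistic. Conditions (iv) and (v) are then void, and neither $\mathcal E$ nor the Hilbert norms are needed. Conditions (i)–(iii) follow from Qiu's (A0) and (A2)–(A4). Theorem 1 thus contains that result, without its condition (A1) on the maximum of the score errors.

*Remark 2.* Suppose $G$ has a bounded derivative of order $J+1$ near $\eta_0$. Then the expansion in (iii) holds as soon as $\|\Delta\|_H=o_p(n^{-1/(2J+2)})$, so every polynomial rate is covered by some finite $J$ when $G$ is smooth enough. If $G$ is a polynomial of degree at most $J$, the expansion requires no rate at all. When the score depends on $\eta$ through its value at a covariate, (iv) follows from the Cauchy–Schwarz inequality and bounded derivatives. The set $\mathcal I$ lists the nuisance functions that interact.

*Remark 3.* We have

$$\kappa_{uv}^2\le\lambda_1(\Sigma_u)\operatorname{tr}\Sigma_v\le\operatorname{tr}\Sigma_u\operatorname{tr}\Sigma_v .$$

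So (v) is weaker than the usual product rate condition, and weaker than a condition on the product of weak and strong variances. The gaps can be large. If both spectra equal $n^{-0.55}i^{-1/2}$ for $i\le n$ and vanish afterwards, the root mean squared error is of order $n^{-1/40}$. The middle term is of order $n^{-0.6}$, while $\kappa_{uv}^2\asymp n^{-1.1}\log n$. Condition (v) does still require the product of the two *biases* on $\mathcal E$ to be $o(n^{-1/2})$.

*Remark 4.* The oracle ratio based on $g_0$ has the same expansion. The two statistics therefore differ by $o_p(1)$, also under contiguous alternatives, and the tests have the same local power. Because the law may vary with $n$, coverage is uniform over any class on which Assumption A holds uniformly.

We now show that (v) cannot be weakened. Let $Z=(X,Y,W)$ with $X$ uniform on $[0,1]$. Let $m_0=\mathbb E[Y\mid X]$ and $\pi_0=\mathbb E[W\mid X]$ belong to $L_4$, and put $U=Y-m_0(X)$ and $V=W-\pi_0(X)$. The expected conditional covariance $\theta_0=\mathbb E[UV]$ has the score

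$$g(Z,\theta,\eta)=\{Y-m(X)\}\{W-\pi(X)\}-\theta, \tag{5}$$

and $\Omega=\operatorname{Var}(UV)$.

For each $n$, fix nonincreasing nonnegative sequences $(\lambda_i)$ and $(\mu_i)$. Put

$$\tau_n=\sum_i(\lambda_i+\mu_i),\qquad \kappa_n^2=\sum_i\lambda_i\mu_i .$$

A *configuration* $\mathbb Q$ consists of a law for $Z$ and a law for a fit $(\hat m,\hat\pi)$. Let $\mathcal Q_n$ be the set of configurations such that

- $\mathbb E[U^6+V^6]\le100$ and $\Omega\ge1/2$;
- $\mathbb E\|\Delta^m\|_4^4+\mathbb E\|\Delta^\pi\|_4^4\le\tau_n$;
- $\lambda_i(\mathbb E[\Delta^m\otimes\Delta^m])\le\lambda_i$ and $\lambda_i(\mathbb E[\Delta^\pi\otimes\Delta^\pi])\le\mu_i$ for all $i$.

The analyst knows both sequences and observes the sample together with $L\ge2$ iid fits that are independent of it. The number $L$ is fixed. Let $z$ be the $1-\alpha/2$ quantile of the standard normal law. A sequence of intervals $\mathcal C_n$ is *honest* if

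$$\liminf_n\inf_{\mathbb Q\in\mathcal Q_n}\mathbb Q\{\theta_0\in\mathcal C_n\}\ge1-\alpha .$$

It has *oracle length* if, for every $\epsilon>0$,

$$\sup_{\mathbb Q\in\mathcal Q_n}\mathbb Q\big\{|\mathcal C_n|>(2z+\epsilon)\sqrt{\Omega/n}\big\}\to0 .$$

**Theorem 2.** *Suppose $\tau_n\to0$.*

*(a) An honest sequence of intervals with oracle length exists if and only if $\sqrt n\,\kappa_n\to0$. In that case $\{\theta:-2\log R_{n,2}(\theta)\le z^2\}$ is such a sequence.*

*(b) There is $c>0$, depending only on $\alpha$ and $L$, such that every honest sequence satisfies*

$$\liminf_n\sup_{\mathbb Q\in\mathcal Q_n}\mathbb Q\{|\mathcal C_n|\ge c\,\kappa_n\}\ge\frac{1-\alpha}2 .$$

*Remark 5.* When $\lambda_i=\mu_i=0$ for $i\ge2$, $\kappa_n$ is the product of the two error sizes. This is the rate in Balakrishnan et al. (2023), and the first coordinate of our prior follows their idea, and that of Robins et al. (2009), of moving both nuisance functions in one hidden direction. The new part concerns the remaining eigenvalues. There the fits are informative about the nuisance, and the analyst can also use the sample to test along the directions they reveal.

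*Remark 6.* The original statistic can fail where $R_{n,2}$ succeeds. Take $\Delta^m=\Delta^\pi=n^{-1/2}\sum_{i\le N}\varepsilon_i\phi_i$, with independent random signs $\varepsilon_i$, orthonormal Walsh functions $\phi_i$, and $N/\sqrt n\to b>0$. Then $\sqrt n\,\kappa_n\to0$, but $G(\hat\eta)=N/n$. For a fixed law of $Z$, Lemmas 1 and 2 show that $-2\log R_{n,1}(\theta_0)$ has a noncentral chi-square limit with noncentrality $b^2/\Omega$.

## 3. APPLICATIONS

In this section each nuisance function is a regression,

$$\eta_0^u(x)=\mathbb E[Y^u\mid X=x,\ D^u=1],$$

where $D^u$ is an observed indicator that may be identically one. The Hilbert norm is that of $L_2(\mathbb P_X)$. Each fit uses $n'\asymp n$ observations.

### 3.1. Series and ridge learners

For each $u$, take a nonrandom feature map $\phi$ into a separable Hilbert space, with $\mathbb E\|\phi(X)\|^2<\infty$, and a penalty $\rho\ge0$. Both may depend on $u$ and $n$. Omitting $u$ from the right side, define

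$$\hat\eta^u(x)=\phi(x)'(\hat Q+\rho I)^{-1}\frac1{n'}\sum_iD_i\phi(X_i)Y_i,\qquad \hat Q=\frac1{n'}\sum_iD_i\phi(X_i)\phi(X_i)' .$$

This includes series least squares, ridge and kernel ridge regression. Let $Q=\mathbb E[\phi(X)\phi(X)']$, and assume $Q+\rho I$ is invertible. The effective dimension is $\nu_u=\operatorname{tr}\{Q(Q+\rho I)^{-1}\}$. Let $\bar\eta^u$ be the same estimator with $Y_i$ replaced by $\eta_0^u(X_i)$.

**Theorem 3.** *Suppose $\operatorname{Var}(Y^u\mid X,D^u=1)\le C$. For each $u$, let $\mathcal D_u$ be an event determined by the training values of $(X,D^u)$ on which*

$$\hat Q+\rho I\succeq(Q+\rho I)/C,\qquad \|\bar\eta^u-\eta_0^u\|_2\le\beta_u,$$

*with $\beta_u$ nonrandom. If $\mathcal E\subset\bigcap_u\mathcal D_u$, then*

$$\kappa_{uv}^2\le C\Big\{\beta_u^2\beta_v^2+\frac{\beta_u^2+\beta_v^2}{n}+\frac{\min(\nu_u,\nu_v)}{n^2}\Big\}.$$

Hence Assumption A(v) holds when $\beta_u,\beta_v\to0$, $\beta_u\beta_v=o(n^{-1/2})$ and $\min(\nu_u,\nu_v)=o(n)$. The product rate condition would ask for $(\beta_u^2+\nu_u/n)(\beta_v^2+\nu_v/n)=o(1/n)$.

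### 3.2. Hölder smooth regressions

We next verify all of Assumption A from primitive conditions. The law of $Z$ is fixed here.

**Assumption B.**

(i) $X$ has a density on $[0,1]^p$ that is bounded and bounded away from zero. For each $u$, $\mathbb P(D^u=1\mid X)\ge1/C$, every conditional moment of $Y^u$ given $X$ and $D^u=1$ is bounded, and $\eta_0^u$ is Hölder of order $s_u>0$.

(ii) $g(Z,\theta_0,\eta)=\psi(Z,\eta(X))$, where $\psi(Z,\cdot)$ is defined on a compact box $\mathcal K$ whose interior contains the range of $\eta_0$. Assumption A(i) holds, and $\|g(\cdot,\theta_0,\eta)-g_0\|_2\to0$ as $\|\eta-\eta_0\|_\infty\to0$.

(iii) The function $\bar\psi(x,t)=\mathbb E[\psi(Z,t)\mid X=x]$ has derivatives in $t$ of all orders, each bounded on $[0,1]^p\times\mathcal K$. Its first derivatives vanish at $t=\eta_0(x)$. For $j\ge2$, if $\partial_{u_1}\cdots\partial_{u_j}\bar\psi(x,\eta_0(x))$ is not identically zero, then $(u_a,u_b)\in\mathcal I$ for some $a\ne b$.

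**Theorem 4.** *Let Assumption B hold with $s_u+s_v>p/2$ for all $(u,v)\in\mathcal I$. Choose $\epsilon\in(0,1)$ such that $(1-\epsilon)(s_u+s_v)>p/2$ for these pairs. Fit $\eta_0^u$ by least squares on piecewise polynomials of degree $\lceil s_u\rceil-1$ over $N\asymp n^{1-\epsilon}$ congruent cubes, and truncate the fits to $\mathcal K$. The conclusions of Theorem 1 hold if*

$$J+1>\max\Big\{\frac1\epsilon,\ \frac{p}{2(1-\epsilon)\min_us_u}\Big\},$$

*or if $\bar\psi$ is a polynomial in $t$ of degree at most $J$.*

### 3.3. Examples

The first three models below are those of Qiu (n.d.), written with controls $X$, a scalar regressor $W$, and $\pi_0=\mathbb E[W\mid X]$. In each case we identify $\mathcal I$, taking the other parts of Assumption B as given.

*Partially linear model.* Let $\mathbb E[Y\mid W,X]=\theta_0W+h_0(X)$, and fit $h_0$ by regressing $Y-\theta W$ on $X$. For $\psi=(Y-\theta_0W-t_h)(W-t_\pi)$ we have $\bar\psi=(h_0-t_h)(\pi_0-t_\pi)$. Thus $\mathcal I=\{(h,\pi)\}$, and $J=2$ suffices.

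*Average treatment effect.* Let $W$ be binary with overlap, and let $m_w=\mathbb E[Y\mid X,W=w]$. The doubly robust score has

$$\bar\psi=m_1-m_0-\theta_0+(m_1-t_1)\Big(\frac{\pi_0}{t_\pi}-1\Big)-(m_0-t_0)\Big(\frac{1-\pi_0}{1-t_\pi}-1\Big),$$

so $\mathcal I=\{(m_1,\pi),(m_0,\pi)\}$.

*Partially log-linear model.* Let $\mathbb E[Y\mid W,X]=e^{\theta_0W}h_0(X)$ with $W$ bounded. Put $m_0=\mathbb E[Y\mid X]$ and $l_0=\mathbb E[e^{\theta_0W}\mid X]$. For $\psi=(e^{-\theta_0W}Y-t_m/t_l)(W-t_\pi)$ we have $\bar\psi=(m_0/l_0-t_m/t_l)(\pi_0-t_\pi)$. Thus $\mathcal I=\{(m,\pi),(l,\pi)\}$.

*Nonlinear averages.* Let $\theta_0=\mathbb E[f(\eta_0(X))]$ with $f$ smooth. The score is $\psi=f(t)+f'(t)(Y-t)-\theta_0$, and $\mathcal I=\{(1,1)\}$.

With a common smoothness $s$, all four examples are covered when $s>p/4$. Qiu's sup norm rates are attainable over Hölder balls only when $s>p/2$ in the first two examples, and $s>3p/2$ for the score in the third. The threshold $p/4$ itself is known. Robins et al. (2009) show that root-$n$ estimation fails below it in the missing data and covariance problems, and Liu et al. (2017) attain it for doubly robust functionals. Theorem 4 shows that empirical likelihood reaches it with ordinary least squares fits and no smoothness of the design density.

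## 4. CONCLUDING REMARKS

With independent fits, cross-fitted empirical likelihood remains valid far below the $n^{-1/4}$ rate. The relevant measure of nuisance quality is the inner product of the error spectra.

Three limitations should be noted. Necessity is proved for one score, with fits supplied independently of the sample, so it does not exclude gains from further knowledge of the nuisance class. We do not claim that the remainder condition in A(iii) is optimal. Finally, the results are asymptotic and we report no simulations. Each fit uses a fraction $1/J$ of the training data, and $\sum_A|c_A|$ equals $3$ for $J=2$ and $9$ for $J=3$, so the choice of $J$ in finite samples deserves study.

## APPENDIX A. LEMMAS

**Lemma 1.** *Let $\Omega$ have eigenvalues in $[1/C,C]$. Let $y_1,\dots,y_n$ be random vectors with mean $\bar y$ such that*

$$\sqrt n\,\bar y=O_p(1),\qquad n^{-1}\sum_iy_iy_i'=\Omega+o_p(1),\qquad \max_i\|y_i\|=o_p(\sqrt n).$$

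*Then the empirical likelihood ratio $R$ for the constraint $\sum_ip_iy_i=0$ satisfies $-2\log R=n\bar y'\Omega^{-1}\bar y+o_p(1)$.*

**Lemma 2.** *Let A(i) hold. For each $k$, let $f_k$ be a random function independent of fold $k$, with $\|f_k-g_0\|_2=o_p(1)$ and $b_k=\int f_k\,d\mathbb P=O_p(n^{-1/2})$. Then the vectors $y_i=f_k(Z_i)$, $i\in I_k$, satisfy the hypotheses of Lemma 1, and*

$$\sqrt n\,\bar y=S_n+\frac{\sqrt n}K\sum_kb_k+o_p(1).$$

**Lemma 3.** *Let $F$ be $j$-linear with $0\le j\le J$, and put $h_A=|A|^{-1}\sum_{a\in A}h_a$. Then*

$$\sum_{A\ne\emptyset}c_AF[h_A,\dots,h_A]=\frac1{J!}\sum_\sigma F[h_{\sigma(1)},\dots,h_{\sigma(j)}],$$

*where $\sigma$ runs over the permutations of $\{1,\dots,J\}$. In particular, $\sum_Ac_A=1$.*

**Lemma 4.** *For positive trace class operators $\Sigma$ and $\Lambda$, possibly on different Hilbert spaces,*

$$\kappa^2(\Sigma,\Lambda):=\sum_i\lambda_i(\Sigma)\lambda_i(\Lambda)=\max_{\|T\|_{\rm op}\le1}\operatorname{tr}(\Sigma T\Lambda T^*).$$

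*Hence $\kappa^2$ is monotone and subadditive in each argument. If $\xi$ and $\zeta$ are independent with second moment operators $\Sigma$ and $\Lambda$, then $\mathbb E\langle\xi,T\zeta\rangle^2\le\|T\|_{\rm op}^2\,\kappa^2(\Sigma,\Lambda)$.*

## APPENDIX B. PROOFS

### Theorem 1

*Proof.* Fix $k$, and put $f_k=\hat g_k(\cdot,\theta_0)$ and $\Delta_a=\hat\eta_{ka}-\eta_0$. Since $\sum_Ac_A=1$, A(ii) gives

$$\|f_k-g_0\|_2\le\sum_A|c_A|\,\|g(\cdot,\theta_0,\hat\eta_{kA})-g_0\|_2=o_p(1).$$

By A(ii), A(iii) and Lemma 3,

$$\int f_k\,d\mathbb P=\sum_Ac_AG(\hat\eta_{kA})=\sum_{j=1}^J\frac1{j!\,J!}\sum_\sigma G_j[\Delta_{\sigma(1)},\dots,\Delta_{\sigma(j)}]+o_p(n^{-1/2}). \tag{6}$$

The terms with $j=1$ are $o_p(n^{-1/2})$ by A(iii).

In each term with $j\ge2$, the arguments are independent. Let $\mathcal E_a$ be the event $\mathcal E$ for fit $a$, and put $\tilde\Delta_a=\mathbb I\{\mathcal E_a\}\Delta_a$. With probability tending to one, $\tilde\Delta_a=\Delta_a$ for all $a$. Split the term into its finitely many blocks. After relabeling, a nonzero block has the form

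$$G_j[\tilde\Delta_1^{u_1},\dots,\tilde\Delta_j^{u_j}],\qquad (u_1,u_2)\in\mathcal I,$$

and obeys the bound in A(iv).

Condition on $\tilde\Delta_3,\dots,\tilde\Delta_j$, whose $H$-norms are at most $C$. Each coordinate of the block is then a bilinear form in the first two arguments, bounded in the Hilbert norms. It can be written as $\langle\tilde\Delta_1^{u_1},T\tilde\Delta_2^{u_2}\rangle$ with $\|T\|_{\rm op}\le C$. By Lemma 4 and A(v), its second moment is at most $C\kappa_{u_1u_2}^2=o(1/n)$.

Thus (6) is $o_p(n^{-1/2})$, and Lemmas 1 and 2 give the expansion. Uniform integrability implies the Lindeberg condition, so $\Omega^{-1/2}S_n\xrightarrow{d}N(0,I_d)$. □

### Lemma 1

*Proof.* This is a version of the argument of Owen (1990). Put $F(t)=\sum_i\log(1+t'y_i/\sqrt n)$. For fixed $M>1$, the hypotheses and the expansion $\log(1+x)=x-x^2/2+O(|x|^3)$ give

$$\sup_{\|t\|\le M}\big|F(t)-\sqrt n\,t'\bar y+\tfrac12t'\Omega t\big|=o_p(1).$$

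Suppose $\|\sqrt n\,\Omega^{-1}\bar y\|\le M-1$. On the sphere $\|t\|=M$, the approximating quadratic is below its maximum by at least $1/(2C)$. Outside an event of vanishing probability, $F$ therefore attains its maximum over the ball at an interior point $\hat t$, and $2F(\hat t)=n\bar y'\Omega^{-1}\bar y+o_p(1)$.

Let $w_i=1+\hat t'y_i/\sqrt n>0$. Stationarity gives $\sum_iy_i/w_i=0$, and hence $\sum_i1/w_i=n$. So $p_i=1/(nw_i)$ is feasible. For any feasible $p$, the arithmetic–geometric mean inequality gives

$$\prod_inp_iw_i\le\Big(\sum_ip_iw_i\Big)^n=1.$$

Therefore $-\log R=F(\hat t)$. Since $\sqrt n\,\bar y=O_p(1)$, letting $M$ grow completes the proof. □

### Lemma 2

*Proof.* Put $\delta_i=y_i-g_0(Z_i)$. Given $f_k$, the $\delta_i$ with $i\in I_k$ are iid with mean $b_k$ and second moment $\|f_k-g_0\|_2^2$. The conditional Chebyshev and Markov inequalities give

$$n^{-1/2}\sum_{i\in I_k}(\delta_i-b_k)=o_p(1),\qquad n^{-1}\sum_{i\in I_k}\|\delta_i\|^2=o_p(1).$$

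The first relation gives the expansion of $\bar y$. The second implies $\max_i\|\delta_i\|=o_p(\sqrt n)$. By A(i), $S_n=O_p(1)$, $\max_i\|g_0(Z_i)\|=o_p(\sqrt n)$, and $n^{-1}\sum_ig_0(Z_i)g_0(Z_i)'=\Omega+o_p(1)$. The triangle and Cauchy–Schwarz inequalities transfer these properties to the $y_i$. □

### Lemma 3

*Proof.* By multilinearity,

$$|A|^JF[h_A,\dots,h_A]=\sum_{\sigma:\{1,\dots,J\}\to A}F[h_{\sigma(1)},\dots,h_{\sigma(j)}],$$

where the sum is over all maps into $A$. Multiply by $(-1)^{J-|A|}/J!$ and sum over $A$. For a given map $\sigma$, the sum of $(-1)^{J-|A|}$ over the sets containing its range is one if $\sigma$ is onto $\{1,\dots,J\}$, and zero otherwise. □

### Lemma 4

*Proof.* The identity is von Neumann's trace inequality, whose proof we recall. Write $\Sigma=\sum_i\lambda_ie_i\otimes e_i$ and $\Lambda=\sum_j\mu_jf_j\otimes f_j$ with decreasing eigenvalues. Then

$$\operatorname{tr}(\Sigma T\Lambda T^*)=\sum_{i,j}\lambda_i\mu_j\langle e_i,Tf_j\rangle^2 .$$

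If $\|T\|_{\rm op}\le1$, then $\sum_{i\le k,\,j\le l}\langle e_i,Tf_j\rangle^2\le\min(k,l)$. Summation by parts bounds the trace by

$$\sum_{k,l}(\lambda_k-\lambda_{k+1})(\mu_l-\mu_{l+1})\min(k,l)=\sum_i\lambda_i\mu_i .$$

The partial isometry $f_i\mapsto e_i$ attains this bound. The trace is additive and monotone in each of $\Sigma$ and $\Lambda$, which gives the second claim. Finally, independence gives $\mathbb E\langle\xi,T\zeta\rangle^2=\operatorname{tr}(\Sigma T\Lambda T^*)$. □

### Theorem 2

*Proof.* **Step 1: sufficiency.** Suppose $\sqrt n\,\kappa_n\to0$, and take any sequence of configurations in $\mathcal Q_n$. We apply Theorem 1 with $K=1$, $J=2$ and the $L_4$ norm as $\|\cdot\|_H$. Let $\mathcal H_n$ be the ball of radius $\tau_n^{1/8}$ about $\eta_0$, and let $\mathcal E=\{\hat\eta\in\mathcal H_n\}$. Markov's inequality gives $\mathbb P(\mathcal E)\to1$.

The moment bounds give A(i), and together with Hölder's inequality they give A(ii). Since $G(\eta_0+h)=\langle h^m,h^\pi\rangle$ exactly, A(iii) and A(iv) hold with $\mathcal I=\{(m,\pi)\}$. Restricting to $\mathcal E$ only decreases the second moment operators, so A(v) holds. This proves honesty.

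For the length, put $y_i=\hat g_1(Z_i,\theta_0)$ and $\hat\theta=\theta_0+\bar y$. Since $\hat g_1(Z_i,\theta)=y_i-(\theta-\theta_0)$, the region is an empirical likelihood region for a mean. It is therefore an interval containing $\hat\theta$. For fixed $x$, Lemma 1 gives

$$-2\log R_{n,2}\big(\hat\theta+x\sqrt{\Omega/n}\big)=x^2+o_p(1).$$

The endpoints are thus $\hat\theta\pm\{z+o_p(1)\}\sqrt{\Omega/n}$.

**Step 2: a prior on configurations.** For the lower bounds we may assume $\kappa_n>0$. Choose a finite $N$ with $\lambda_N\mu_N>0$ and $\sum_{i\le N}\lambda_i\mu_i\ge\kappa_n^2/2$. Let $\mathbb S\subset L_2[0,1]$ be the space of step functions on $M\ge N+2$ equal cells, with $M$ to be chosen in Step 3. Fix $\omega>0$ and draw independently:

- $t$ uniform on $[0,1]$, and $h\sim N(0,\omega^2)$;
- $a_i\sim N(0,\lambda_i)$ and $b_i\sim N(0,\mu_i)$ for $2\le i\le N$;
- a Haar distributed linear isometry $\Phi:\mathbb R^N\to\mathbb S$.

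Set $a_1=t\sqrt{\lambda_1}$, $b_1=\sqrt{\mu_1}$ and $r=h/\sqrt n$. Define

$$\Gamma=\begin{pmatrix}a'a&a'b\\a'b&b'b\end{pmatrix},\qquad \Psi=\begin{pmatrix}1&r\\r&1\end{pmatrix}.$$

Let $m_0=\Phi a$ and $\pi_0=\Phi b$, and let $(U,V)\sim N(0,\Psi-\Gamma)$ be independent of $X$. Since $\mathbb E\operatorname{tr}\Gamma\le\tau_n$, both $\Gamma$ and $r$ tend to zero in probability. On the negligible event $\|\Gamma\|+|r|>1/2$, use the identity covariance instead. Outside this event, $\theta_0$ equals

$$\vartheta=h/\sqrt n-a'b .$$

A fit is $(\Phi a^*,\Phi b^*)$, where $a_1^*=b_1^*=0$ and

$$a_i^*=a_i+\sqrt{\lambda_i}\,\varepsilon_i,\qquad b_i^*=b_i+\sqrt{\mu_i}\,\tilde\varepsilon_i\qquad(2\le i\le N),$$

with fresh independent standard normal $\varepsilon_i,\tilde\varepsilon_i$.

Given the configuration, the two error operators have eigenvalues $a_1^2,\lambda_2,\dots,\lambda_N$ and $\mu_1,\dots,\mu_N$. The spectral bounds therefore hold. For fixed $x$, the function $\Phi x$ is uniform on a sphere of $\mathbb S$, so $\mathbb E\|\Phi x\|_4^4\le3\|x\|^4$. Also $\mathbb E\|a^*-a\|^4\le3(\sum_i\lambda_i)^2$, and similarly for $b$. The prior mean of $\mathbb E\|\Delta^m\|_4^4+\mathbb E\|\Delta^\pi\|_4^4$ is thus at most $9\tau_n^2$. Finally, $\Omega\to1$ and $\mathbb E[U^6+V^6]\to30$ in prior probability. By Markov's inequality, the configuration belongs to $\mathcal Q_n$ with prior probability tending to one.

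**Step 3: what the sample reveals.** Let $\mathcal V\subset\mathbb R^N$ be the span of the $2L$ coefficient vectors of the fits, and let $\Pi$ be the projection on $\mathcal V$. We give the analyst the larger information set $\mathcal F$ generated by these vectors, by $\Pi a$ and $\Pi b$, and by the restriction of $\Phi$ to $\mathcal V$. The fits are $\mathcal F$-measurable. So is the Gram matrix $\Gamma_\Pi$ of $(\Pi a,\Pi b)$, and $0\preceq\Gamma_\Pi\preceq\Gamma$. Given $\mathcal F$, observing the sample is equivalent to observing $X_i$ and

$$Y_i^\circ=Y_i-(\Phi\Pi a)(X_i),\qquad W_i^\circ=W_i-(\Phi\Pi b)(X_i).$$

Condition on $(\mathcal F,a,b,h)$, with $\|\Gamma\|+|r|\le1/2$. By Haar invariance, the pair $(\Phi(a-\Pi a),\Phi(b-\Pi b))'$ has the law of $(\Gamma-\Gamma_\Pi)^{1/2}(f_1,f_2)'$. Here $(f_1,f_2)$ is a uniformly random orthonormal pair in the orthogonal complement of $\Phi\mathcal V$ in $\mathbb S$.

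To generate this pair, take $\zeta_1,\zeta_2\in\mathbb S$ with iid standard normal values on the cells, project them off $\Phi\mathcal V$, and orthonormalize. The projection removes expected squared norm at most $2L/M$ from each. By the law of large numbers, $\|f_j-\zeta_j\|_2\to0$ in probability as $M\to\infty$, uniformly in the conditioning variables.

The noise is Gaussian with covariance at least $I/2$. Given the $X_i$ and $\zeta_j$, replacing $f_j$ by $\zeta_j$ therefore changes the law of the sample in total variation by at most

$$C\Big\{\sum_{i,j}(f_j-\zeta_j)(X_i)^2\Big\}^{1/2}.$$

Averaged over the $X_i$, the sum in braces equals $n\sum_j\|f_j-\zeta_j\|_2^2$. With probability at least $1-n^2/M$, the $X_i$ lie in distinct cells, and then the $\zeta_j(X_i)$ are iid standard normal.

Choose $M=M_n$ large enough that all these errors tend to zero. At a cost of $o(1)$ in total variation, we may then take the pairs $(Y_i^\circ,W_i^\circ)$ to be independent of the $X_i$ and iid normal, with mean zero and covariance

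$$(\Psi-\Gamma)+(\Gamma-\Gamma_\Pi)=\Psi-\Gamma_\Pi .$$

**Step 4: the posterior of $h$.** Let $\gamma_1,\gamma_2$ be the diagonal entries of $\Gamma_\Pi$, and let $\gamma_0$ be its off-diagonal entry. Under the law just obtained, $W_i^\circ\sim N(0,1-\gamma_2)$ and

$$Y_i^\circ\mid W_i^\circ\sim N\Big(\frac{r-\gamma_0}{1-\gamma_2}W_i^\circ,\ \ s^2+\frac{2r\gamma_0-r^2}{1-\gamma_2}\Big),\qquad s^2=1-\gamma_1-\frac{\gamma_0^2}{1-\gamma_2}.$$

Here $s^2\to1$ in probability and $2r\gamma_0-r^2=o_p(n^{-1/2})$. Replacing the conditional variance by $s^2$ costs $o_p(1)$ in Kullback–Leibler divergence for the whole sample, and hence $o(1)$ in total variation.

Let $\tilde{\mathbb P}$ be the joint law in which the sample follows this last regression model. On the negligible $\mathcal F$-measurable event $\|\Gamma_\Pi\|>1/2$, define it with $\Gamma_\Pi$ replaced by zero. Then $\tilde{\mathbb P}$ is within $o(1)$ of the original joint law in total variation.

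Under $\tilde{\mathbb P}$, the sample depends on the parameters only through $\mathcal F$ and $h$, and $h$ is independent of $(\mathcal F,a,b)$. Given $\mathcal F$ and the sample, $h$ and $(a,b)$ are therefore independent, and $(a,b)$ keeps its law given $\mathcal F$. The posterior of $h$ is normal, with variance

$$\sigma_n^2=\Big\{\omega^{-2}+\frac{\sum_i(W_i^\circ)^2}{n(1-\gamma_2)^2s^2}\Big\}^{-1}\xrightarrow{p}\frac{\omega^2}{1+\omega^2}. \tag{7}$$

**Step 5: the posterior of $a'b$ is spread out.** We claim that, with $C_L$ depending only on $L$,

$$\sup_x\mathbb P\{|a'b-x|\le\epsilon\kappa_n\mid\mathcal F\}\le C_L\sqrt\epsilon\qquad\text{for all }\epsilon>0. \tag{8}$$

Write $a'b=t\sqrt{\lambda_1\mu_1}+\tilde a'\tilde b$, where the tilde removes the first coordinate. Every vector in $\mathcal V$ has first coordinate zero, so $t$ is independent of $(\mathcal F,\tilde a,\tilde b)$. If $\lambda_1\mu_1\ge\kappa_n^2/\{4(4L+1)\}$, the uniform law of $t$ gives (8). Otherwise, monotonicity of the sequences gives

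$$\sum_{i=4L+2}^N\lambda_i\mu_i\ge\kappa_n^2/4 .$$

In this case let $\Lambda_a=\operatorname{diag}(\lambda_2,\dots,\lambda_N)$ and $\Lambda_b=\operatorname{diag}(\mu_2,\dots,\mu_N)$. Given the coefficient vectors of the fits, $\tilde a$ and $\tilde b$ are independent Gaussian vectors with covariances $\Lambda_a/(L+1)$ and $\Lambda_b/(L+1)$. Conditioning also on $\Pi a$ and $\Pi b$ imposes at most $2L$ linear constraints on each. The restriction of $\Phi$ adds no information, because $\Phi$ is independent of all coefficients.

Given $\mathcal F$, the two vectors are thus independent and Gaussian, with covariances

$$\frac{\Lambda_a^{1/2}P_a\Lambda_a^{1/2}}{L+1}\qquad\text{and}\qquad\frac{\Lambda_b^{1/2}P_b\Lambda_b^{1/2}}{L+1},$$

where $P_a,P_b$ are orthogonal projections of corank at most $2L$. The variance of $\tilde a'\tilde b$ is at least the trace of the product of these covariances. With $D=\Lambda_a^{1/2}\Lambda_b^{1/2}$, this gives

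$$\operatorname{Var}(\tilde a'\tilde b\mid\mathcal F)\ge\frac{\|P_aDP_b\|^2}{(L+1)^2}\ge\frac1{(L+1)^2}\sum_{i=4L+2}^N\lambda_i\mu_i\ge\frac{\kappa_n^2}{4(L+1)^2}.$$

The middle step is Weyl's inequality for singular values, since $D-P_aDP_b$ has rank at most $4L$.

We now use the inequality of Carbery and Wright (2001): a nonzero real polynomial $f$ of degree at most two in a Gaussian vector satisfies

$$\mathbb P\{|f|\le\epsilon(\mathbb Ef^2)^{1/2}\}\le C\sqrt\epsilon,$$

with an absolute constant $C$. Applied to $a'b-x$ conditionally on $\mathcal F$ and $t$, it proves (8).

**Step 6: conclusion.** Let $\mathcal C_n$ be honest. Steps 2–4 give

$$\tilde{\mathbb P}\{\vartheta\in\mathcal C_n\}\ge1-\alpha-o(1).$$

Choose $c$ with $C_L\sqrt c\le(1-\alpha)/2$. By (8) and the posterior independence of $h$ and $a'b$, an interval shorter than $c\kappa_n$ contains $\vartheta$ with posterior probability at most $(1-\alpha)/2$. Hence

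$$\tilde{\mathbb P}\{|\mathcal C_n|\ge c\kappa_n\}\ge(1-\alpha)/2-o(1).$$

The same bound holds under the original joint law, whose prior concentrates on $\mathcal Q_n$. This proves (b).

For necessity in (a), suppose $\sqrt n\,\kappa_n$ is bounded away from zero along a subsequence, and that $\mathcal C_n$ also has oracle length. By (8), there is $\delta>0$, not depending on $\omega$, such that along this subsequence

$$\sup_x\mathbb P\{|\sqrt n\,a'b-x|\le\delta\mid\mathcal F\}\le1/2 .$$

Fix $\epsilon>0$. Since $\Omega\to1$ under the prior, $\sqrt n\,\mathcal C_n$ has half-length at most $z+\epsilon$ with probability tending to one. Let $\mathcal N$ be standard normal. The function

$$H_\sigma(y)=\mathbb P\{|\sigma\mathcal N-y|\le z+\epsilon\}$$

is even and decreases in $|y|$. The posterior probability that $\sqrt n\,\vartheta=h-\sqrt n\,a'b$ lies in an interval of that half-length is therefore at most $\tfrac12H_{\sigma_n}(0)+\tfrac12H_{\sigma_n}(\delta)$. Take expectations and use (7). Letting $n\to\infty$, then $\omega\to\infty$ and $\epsilon\to0$, we obtain

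$$1-\alpha\le\tfrac12(1-\alpha)+\tfrac12\mathbb P\{|\mathcal N-\delta|\le z\}<1-\alpha,$$

a contradiction. □

### Theorem 3

*Proof.* Write $\Delta^u=(\bar\eta^u-\eta_0^u)+\xi$, where $\xi=\hat\eta^u-\bar\eta^u$ has mean zero given the training values of $(X,D^u)$. Since $\mathcal E\subset\mathcal D_u$, we have $\Sigma_u\preceq B_u+V_u$, where

$$B_u=\mathbb E[\mathbb I\{\mathcal D_u\}(\bar\eta^u-\eta_0^u)\otimes(\bar\eta^u-\eta_0^u)],\qquad V_u=\mathbb E[\mathbb I\{\mathcal D_u\}\,\xi\otimes\xi].$$

Clearly $\operatorname{tr}B_u\le\beta_u^2$.

Let $T$ map a coefficient vector $w$ to the function $\phi(\cdot)'w$ in $L_2(\mathbb P_X)$, so that $T^*T=Q$. On $\mathcal D_u$, the conditional covariance operator of $\xi$ is at most

$$\frac C{n'}T(\hat Q+\rho I)^{-1}\hat Q(\hat Q+\rho I)^{-1}T^*\preceq\frac C{n'}T(\hat Q+\rho I)^{-1}T^*\preceq\frac Cn\,T(Q+\rho I)^{-1}T^* .$$

The operator $T(Q+\rho I)^{-1}T^*$ has norm at most one and trace $\nu_u$. Hence $\lambda_1(V_u)\le C/n$ and $\operatorname{tr}V_u\le C\nu_u/n$.

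By Lemma 4,

$$\kappa_{uv}^2\le\kappa^2(B_u,B_v)+\kappa^2(B_u,V_v)+\kappa^2(V_u,B_v)+\kappa^2(V_u,V_v).$$

Each term is at most the largest eigenvalue of either argument times the trace of the other. This gives the stated bound. □

### Theorem 4

*Proof.* Fix $u$, and use a polynomial basis on each cube that is orthonormal for Lebesgue measure. Then $\|\phi(x)\|^2\le CN$, and $\hat Q$ is block diagonal with blocks of fixed size. By B(i), the eigenvalues of $Q$ and $\mathbb E\hat Q$ lie in $[1/C,C]$.

Each of the $O(N)$ nonzero entries of $\hat Q$ averages variables whose size and variance are at most $CN$. Bernstein's inequality and a union bound show that the event $\mathcal D_u$ on which all eigenvalues of $\hat Q$ lie in $[1/(2C),2C]$ has probability tending to one.

On $\mathcal D_u$, each cube contains at most $Cn'/N$ observations with $D^u=1$. Before truncation, the fit at $x$ is $\sum_iw_i(x)Y_i^u$, summed over those observations in the cube of $x$, with $|w_i(x)|\le CN/n'$. Thus $\sum_i|w_i(x)|\le C$. The weights reproduce polynomials of degree $\lceil s_u\rceil-1$, so Taylor's theorem gives

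$$\|\bar\eta^u-\eta_0^u\|_\infty\le CN^{-s_u/p}=:\beta_u .$$

On each cube, the sup norm of $\hat\eta^u-\bar\eta^u$ is bounded by finitely many terms $|\sum_iv_ie_i|$. Here the $e_i$ are the regression errors and $\sum_iv_i^2\le CN/n'$. For every $r\ge2$, the Marcinkiewicz–Zygmund inequality gives

$$\mathbb E[\mathbb I\{\mathcal D_u\}\|\hat\eta^u-\bar\eta^u\|_\infty^r]\le C_rN(N/n')^{r/2}.$$

Take any $a$ with $0<a<\min\{\epsilon/2,\ (1-\epsilon)\min_us_u/p\}$. Choosing $r$ large shows that

$$\mathcal E=\bigcap_u\mathcal D_u\cap\{\|\Delta\|_\infty\le n^{-a}\}$$

has probability tending to one, where $\Delta$ is the error before truncation. For large $n$, truncation is inactive on $\mathcal E$.

Let $\mathcal H$ be the set of functions with values in $\mathcal K$, with the sup norm, and let $\mathcal H_n$ be the ball of radius $n^{-a}$ about $\eta_0$. This ball is convex, so A(i) and A(ii) follow from B(ii). Define

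$$G_j[h_1,\dots,h_j]=\mathbb E\big\{\partial_t^j\bar\psi(X,\eta_0(X))[h_1(X),\dots,h_j(X)]\big\}.$$

By B(iii), $G_1=0$, and the Cauchy–Schwarz inequality gives A(iv). The remainder in A(iii) vanishes in the polynomial case. Otherwise it is $O(n^{-a(J+1)})$, and the condition on $J$ allows us to choose $a$ with $a(J+1)>1/2$.

Finally, $\nu_u\asymp N=o(n)$ and $\beta_u\to0$. For $(u,v)\in\mathcal I$,

$$\beta_u\beta_v\asymp n^{-(1-\epsilon)(s_u+s_v)/p}=o(n^{-1/2}).$$

Theorem 3 gives A(v), and Theorem 1 applies. □

## REFERENCES

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bravo, F., Escanciano, J. C., and Van Keilegom, I. (2020). Two-step semiparametric empirical likelihood inference. *Annals of Statistics*, 48(1):1–26.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248.

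Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21(1):C1–C68.

Chernozhukov, V. and Shi, C. (2026). Higher-order deep debiasing for nonlinear functionals of regression. arXiv:2612.28523.

Escanciano, J. C. and Terschuur, J. R. (2026). The statistical cost of second-order orthogonality. arXiv:2611.25702.

Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hjort, N. L., McKeague, I. W., and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Annals of Statistics*, 37(3):1079–1111.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

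Koltchinskii, V. (2022). Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank. arXiv:2205.10280.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Matsushita, Y. and Otsu, T. (2021). Jackknife empirical likelihood: small bandwidth, sparse network and high-dimensional asymptotics. *Biometrika*, 108(3):661–674.

McClean, A., Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

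Owen, A. (1990). Empirical likelihood ratio confidence regions. *Annals of Statistics*, 18(1):90–120.

Qiu, C. (n.d.). Cross-fitted empirical likelihood on high dimensional semiparametric models. Working paper, London School of Economics.

Ramshaw, L. (1989). Blossoms are polar forms. *Computer Aided Geometric Design*, 6(4):323–358.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, pages 335–421. Institute of Mathematical Statistics.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321.

Schucany, W. R., Gray, H. L., and Owen, D. B. (1971). On bias reduction in estimation. *Journal of the American Statistical Association*, 66:524–533.
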